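# The connections of large perceptrons to exponential accuracy: random and randomly perturbed tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For uniformly distributed binary inputs, a linearly separable task is determined by its Hebb vector (its Chow parameters). Wiegerinck and Coolen derived two terms of an expansion of the connections, in inverse powers of the system size $N$, from this vector. We obtain exponential accuracy in polynomial time. If the task vector is drawn uniformly from a hypercube, an explicit iteration starting at the Hebb rule finds it to within $(2/\pi)^Ne^{\delta N}$, for any $\delta>0$, with exponentially small failure probability. At this level of confidence no smooth formula can lower the constant $2/\pi$. For an arbitrary task vector whose components are independently perturbed by uniform noise of inverse polynomial width, we construct, with probability $1-O(1/N)$, connections that perform the perturbed task on all but an exponentially small fraction of the inputs.

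## 1. Introduction

The perceptron learning rule finds connections for any linearly separable task [1, 2], but it does not provide a formula for them. Wiegerinck and Coolen [3] looked for such a formula by solving the fixed-point equations of the rule. The task enters these equations only through its Hebb vector, which determines it uniquely by a theorem of Chow [4]. For uniform inputs, and normalized connections of order $N^{-1/2}$, they obtained the Hebb rule and one correction, with a stated remainder of Euclidean length $O(N^{-2})$. Their expansion is formal. We will see that it needs a further condition on the task.

The same inversion is studied in computer science as the Chow parameters problem. Approximate proportionality between small connections and the Hebb vector was proved in [5]. O'Donnell and Servedio [6] gave the first approximation scheme for all tasks. The best published bound known to us is that of De, Diakonikolas, Feldman and Servedio [7], who reach classification error $\varepsilon$ in time $\tilde O(N^2)(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. For tasks with polynomially bounded integer connections their time is polynomial in $N/\varepsilon$. Recent learning algorithms [8, 9], which use labelled examples, also have costs polynomial in $1/\varepsilon$. None of these bounds gives better than inverse polynomial error in polynomial time.

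Here we show that a little randomness in the task makes *exponentially* small error attainable in polynomial time. Inputs are uniform throughout. For task vectors uniform on a hypercube, the ensemble simulated in [3], we extend the two-term result to all orders and down to a remainder $(2/\pi)^Ne^{\delta N}$ (theorem 1). The constant $2/\pi$ is optimal among smooth formulae with exponentially small failure probability (theorem 2). We then drop all assumptions on the relative sizes of the connections, and obtain error $e^{-cN}$ for any task after a random perturbation of inverse polynomial size (theorem 3).

That random coefficients improve the central limit theorem was shown by Klartag and Sodin [10] and, with an Edgeworth correction, by Bobkov [11]. Their errors are powers of $N$. Integrals of random cosine products are familiar from number partitioning [12], and the perturbation model is that of smoothed analysis [13].

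## 2. The truncated fixed-point equation

Let $s$ be uniform on $\{-1,1\}^N$, with averages $\langle\cdots\rangle$ and probabilities $\Pr_s$. A task vector $B$ defines the task $T(s)=\operatorname{sgn}(B\cdot s)$ and the Hebb vector $h=h(B)=\langle sT(s)\rangle$. If $B\cdot s$ never vanishes, connections $J$ perform $T$ if and only if [3, 4]

$$\langle s\operatorname{sgn}(J\cdot s)\rangle=h. \tag{1}$$

We write $\hat J=J/\|J\|$ and

$$\varepsilon(J)=\Pr_s[\operatorname{sgn}(J\cdot s)\ne T(s)],\qquad \mu(y)=\Pr_s[|B\cdot s|\le y],\qquad A=(2/\pi)^N .$$

A threshold can be treated as the connection of one extra uniform input. This adds the component $\langle T\rangle$ to $h$ and leaves $\varepsilon$ unchanged.

The leading-order statement of [3] is $\hat J_i=\sqrt{\pi/2}\,h_i+O(N^{-3/2})$. It does not follow from $\hat B_i=O(N^{-1/2})$ alone; related failures are known in voting theory [14]. Take $n\approx N/2$ even and $N$ odd, with $B_i=1$ for $i\le n$ and $B_i=1/N$ otherwise. An input $i>n$ is decisive when the first group and the rest of the second group are both tied, so $h_i$ is of order $1/N$. Now average $\hat J\cdot s>0$ over the inputs with $\sum_{i\le n}s_i=2$ and $s_i=-1$ for $i>n$. This gives $\sum_{i>n}\hat J_i<2/\sqrt n$ for every solution of (1), whereas the expansion predicts a sum of order one.

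We therefore introduce randomness. In a *$\sigma$-ensemble* the $B_i$ are independent and uniform on arbitrary intervals of length $\sigma$ inside $[-1,1]$. We assume $\sigma\ge N^{-\kappa}$ for a fixed integer $\kappa$. The *hypercube ensemble* is the case $\sigma=2$. Averages over tasks are written $\mathbb E$.

Throughout, $N$ is large. The letters $c,C$ denote positive constants that may change from line to line, and 'poly' denotes a factor at most $N^C$. An event has *overwhelming probability* if it fails with probability at most $e^{-cN}$.

Put $\varphi_J(t)=\prod_j\cos(tJ_j)$. Cutting off the Fourier representation of $\langle|J\cdot s|\rangle$ at frequency $\Lambda$ gives the following function, gradient and Hessian:

$$F^\Lambda(J)=\frac2\pi\int_0^\Lambda\frac{1-\varphi_J(t)}{t^2}\,dt,\qquad g_i^\Lambda(J)=\frac2\pi\int_0^\Lambda \sin(tJ_i)\prod_{j\ne i}\cos(tJ_j)\,\frac{dt}t, \tag{2}$$

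$$H^\Lambda(J)=\frac2\pi\int_0^\Lambda\langle ss^{\mathsf T}\cos(tJ\cdot s)\rangle\,dt .$$

Note that $g^\Lambda(\lambda J)=g^{\lambda\Lambda}(J)$ for $\lambda>0$. Derivatives of $g^\Lambda$ of fixed order $j\ge1$ are at most $\mathrm{poly}\cdot\Lambda^j$. For polynomially bounded $\Lambda$ and $J$, the quantities (2) can be evaluated to exponential accuracy in polynomial time (appendix C). We will replace (1) by $g^\Lambda(J)=h$, which $B$ very nearly satisfies.

**Lemma 1.** *In a $\sigma$-ensemble let $\Lambda_0=\sqrt N/\sigma$ and $U=4^N$. Then*

$$\mathbb E\sup_{\Lambda\ge\Lambda_0}\|h-g^\Lambda(B)\|\le Ae^{C\sqrt N},\qquad \mathbb E\|h-g^U(B)\|\le \mathrm{poly}\cdot2^{-N}, \tag{3}$$

$$\mathbb E\,|B\cdot(h-g^\Lambda(B))|\le Ae^{C\sqrt N}/\Lambda\qquad(\Lambda\ge\Lambda_0), \tag{4}$$

$$\mathbb E\,\mu(y)\le 2y/\sigma. \tag{5}$$

*Proof.* For fixed $s$ the density of $B\cdot s$ is at most $1/\sigma$. This gives (5) and $\mathbb E|B\cdot s|^{-1/2}\le1+4/\sigma$. For $\Lambda\ge U$,

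$$\Big|\operatorname{sgn}x-\frac2\pi\int_0^\Lambda\sin(tx)\frac{dt}t\Big|\le C|Ux|^{-1/2}.$$

Hence the supremum in (3), restricted to $\Lambda\ge U$, has mean at most $\mathrm{poly}\cdot2^{-N}$.

Counting periods shows that $\mathbb E|\cos tB_j|$ and $\mathbb E|\sin tB_j|$ are at most $2/\pi+2/(\sigma t)$. If each $f_j$ is a sine or a cosine, it follows that

$$\mathbb E\prod_j|f_j(tB_j)|\le Ae^{\pi\sqrt N}\qquad(t\ge\Lambda_0). \tag{6}$$

Integrating (6) against $dt/t$ over $[\Lambda_0,U]$ completes the proof of (3). Finally,

$$B\cdot(h-g^\Lambda(B))=-\frac2\pi\int_\Lambda^\infty\varphi_B'(t)\frac{dt}t=\frac2\pi\Big[\frac{\varphi_B(\Lambda)}\Lambda-\int_\Lambda^\infty\varphi_B(t)\frac{dt}{t^2}\Big],$$

and (6) gives (4). ∎

## 3. Uniformly distributed tasks

This section treats the hypercube ensemble. We first solve the truncated equation by iteration, and then show that the remaining error is unavoidable for smooth formulae.

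### 3.1. The connections to all orders

Let $P=I-\hat h\hat h^{\mathsf T}$ and define

$$J^0=\hat h,\qquad J^{k+1}=J^k-\sqrt{\pi/2}\;P\,g^N(J^k). \tag{7}$$

**Theorem 1.** *Let $B$ be uniform on $[-1,1]^N$ and fix $\delta>0$. With overwhelming probability,*

$$\|\hat J^k-\hat B\|\le (C/N)^{k+1}+(2/\pi)^Ne^{\delta N}\quad\text{for all }k\ge0,\qquad \varepsilon(J^N)\le(2/\pi)^Ne^{\delta N}, \tag{8}$$

*and every exact solution $J$ of (1) satisfies $\|\hat J-\hat B\|\le(2/\pi)^{N/2}e^{\delta N}$. Connections with the accuracy of $J^N$ can be computed from $h$ in polynomial time.*

The cases $k=0,1$ have the Euclidean accuracies of the two formulae of [3].

*Proof.* We may take $\delta$ small. Since it is arbitrary, constant multiples of $\delta$ and polynomial factors in front of $e^{\delta N}$ are harmless.

Let $S(x)=(\sum_i\sin^2x_i)^{1/2}$, a 1-Lipschitz function. With overwhelming probability,

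$$\|B\|\ge\tfrac12\sqrt N,\qquad S(t\hat B)\ge\tfrac13\min(t,\sqrt N)\quad(0\le t\le N).$$

The first bound follows from Hoeffding's inequality. The second is immediate for $t\le\|B\|$. For $u=t/\|B\|\in[1,2\sqrt N]$ we have $\mathbb E\sin^2(uB_i)\ge\frac14$, and we apply Hoeffding's inequality on a grid of spacing $1/100$ in $u$.

On the ball $\mathcal U=\{J:\|J-\hat B\|\le N^{-3/4}\}$ we then have $|J_i|\le3/\sqrt N$ and $S(tJ)\ge\frac14\min(t,\sqrt N)$ for $t\le N$. Every entry of $\langle s\sin(tJ\cdot s)\rangle$ and $\langle ss^{\mathsf T}\cos(tJ\cdot s)\rangle$ contains at least $N-2$ cosines, so its modulus is at most $e^{1-S(tJ)^2/2}$. The range $t\ge\log N$ thus contributes less than any inverse power of $N$ to $g^N$ and $H^N$.

For $t\le\log N$ put $v_i=\tan(tJ_i)$. The two averages equal $\varphi_Jv$ and $\varphi_J[I+\operatorname{diag}(v_i^2)-vv^{\mathsf T}]$, where

$$\varphi_J=e^{-t^2\|J\|^2/2}\big(1+O(t^4/N)\big),\qquad\|v-tJ\|=O(t^3/N),\qquad v_i^2=O(t^2/N).$$

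Integration gives, uniformly on $\mathcal U$ and in Euclidean and operator norm respectively,

$$g^N(J)=\sqrt{2/\pi}\,\hat J+O(1/N),\qquad H^N(J)=\sqrt{2/\pi}\,\frac{I-\hat J\hat J^{\mathsf T}}{\|J\|}+O(1/N). \tag{9}$$

By Markov's inequality, the supremum $r$ in (3) is at most $Ae^{\delta N}$ with overwhelming probability. Scaling gives $\|h-g^N(\lambda\hat B)\|\le r$ for all $\lambda\ge1$. Hence $\hat h=\hat B+O(1/N)$. As $Ph=0$, the vector $J^*=\hat B/(\hat h\cdot\hat B)$ satisfies $\|Pg^N(J^*)\|\le r$.

The disc $\{J:\hat h\cdot J=1,\ \|J-\hat h\|\le N^{-4/5}\}$ lies in $\mathcal U$ and contains $J^*$. Along this disc the derivative of the map (7) is $P-\sqrt{\pi/2}\,PH^NP$, which is $O(1/N)$ by (9). Therefore

$$\|J^{k+1}-J^*\|\le (C/N)\|J^k-J^*\|+2r .$$

Since $\|J^0-J^*\|=O(1/N)$, the iterates stay in the disc and the first part of (8) follows. Rounding errors of size $2^{-N}$ per step merely add to $r$, which gives the statement on computing time.

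An input misclassified by $J^N$ has $|B\cdot s|\le N\|\hat J^N-\hat B\|$. The second part of (8) now follows from (5) and Markov's inequality.

Finally, let $J$ be a unit solution of (1). For every $B'$ we have $h(B')\cdot J\le\langle|J\cdot s|\rangle=h\cdot J$. Take $B'=B\pm\sqrt A\,e_i$, where the $e_i$ are the coordinate vectors. The laws of these $2N$ vectors are within $\sqrt A$ of that of $B$ in total variation, so the bound on $r$ holds for all of them with overwhelming probability. Taylor expansion of $g^\Lambda$, with $\Lambda=N/\|B\|$, gives

$$\|H^\Lambda(B)J\|\le\mathrm{poly}\cdot\sqrt A\,e^{\delta N}.$$

This applies to $\hat B$ as well. By (9), $H^\Lambda(B)=H^N(\hat B)/\|B\|$ has $N-1$ eigenvalues above $c/\sqrt N$. So $J$ is within $\mathrm{poly}\cdot\sqrt Ae^{\delta N}$ of $\pm\hat B$, and $h\cdot J>0$ selects the plus sign. ∎

### 3.2. The limiting accuracy of smooth formulae

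Call a sequence of maps $\Phi:\mathbb R^N\to\mathbb R^N$ a *smooth formula* if, with overwhelming probability, $\Phi$ is four times continuously differentiable on the ball of radius $N^{-2}$ around $h(B)$, with derivatives of orders one to four bounded by a fixed sequence $e^{o(N)}$.

The formulae of [3] are smooth, and so is $h\mapsto\hat J^N$. Indeed, moving $h$ by $N^{-2}$ preserves the contraction above, and the iterates remain in the corresponding disc. In terms of $x=J-\hat h$, a step of (7) reads $x\mapsto P[x-\sqrt{\pi/2}\,g^N(\hat h+Px)]$. Its $x$-derivative is $O(1/N)$, and its other derivatives in $(h,x)$ up to order four are at most poly. Differentiating the recursion, and using induction on the order, bounds the derivatives of all iterates by poly.

**Theorem 2.** *Let $B$ be uniform on $[-1,1]^N$. For every smooth formula $\Phi$ and every $\delta>0$,*

$$\operatorname{Prob}\big[\|\Phi(h)-\hat B\|>(2/\pi)^Ne^{-\delta N}\big]\ge e^{-o(N)}. \tag{10}$$

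The obstruction is a rapid oscillation of $h(B)$. To detect it we use the fourth difference

$$D_yf(B)=\sum_{j=-2}^2(-1)^j\binom4{j+2}f(B+jye_1).$$

From (2), with $\psi(t)=\prod_{j\ge2}\cos(tB_j)$,

$$D_yg_1^U(B)=\int_0^Ua(t)\psi(t)\sin(tB_1)\,dt,\qquad a(t)=\frac{32\sin^4(ty/2)}{\pi t}. \tag{11}$$

The following lemma is proved in appendix A.

**Lemma 2.** *Fix a small $\gamma>0$ and let $y=(e/\pi)^Ne^{-2\gamma N}$. With probability tending to one over $B_2,\dots,B_N$, we have $\int_{-1}^1|D_yg_1^U|\,dB_1\ge Ae^{-4\gamma N}$.*

*Proof of theorem 2.* Suppose (10) is false. Along a subsequence, $\|\Phi(h)-\hat B\|\le Ae^{-\delta N}$ then holds with overwhelming probability. We will use $\log(\pi/2)=0.451\ldots$ and $\log(\pi/e)=0.144\ldots$.

Put $\Lambda=e^{N/100}$, $g=g^\Lambda$, $r(B)=h(B)-g(B)$, $H=H^\Lambda(B)$ and $\Pi=I-\hat B\hat B^{\mathsf T}$. With overwhelming probability,

$$\|r\|,\ \|HB\|\le Ae^{N/1000},\qquad |B\cdot r|\le Ae^{-N/200},\qquad\|h-g^U\|\le Ae^{-N/10}, \tag{12}$$

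$$\|B\|\,H=\sqrt{2/\pi}\;\Pi+O(1/N). \tag{13}$$

For (12) we use lemma 1, equation (6) and $HB=\frac2\pi\langle s\sin(\Lambda B\cdot s)\rangle$. For (13) we use (9), and (6) for the frequencies between $N/\|B\|$ and $\Lambda$.

Let $0<y\le(e/\pi)^N$. By the total variation argument used above, all these events also hold, with overwhelming probability, at the points $B+\sqrt Ae_i$ and $B+jye_1$, $|j|\le2$.

The function $f(B)=\Phi(g(B))-\hat B$ has norm at most $Ae^{N/500}$ at these points. On the segments joining them to $B$, its derivatives of order $j\le4$ are at most $e^{o(N)}\Lambda^j$. Comparing $f$ at $B$ and at $B+\sqrt Ae_i$ therefore bounds its first derivative by $e^{-N/5}$. With $M=\Phi'(g(B))$ this reads

$$MH=\Pi/\|B\|+O(e^{-N/5}).$$

Given any vector $z$, (13) allows us to write $\Pi z=\Pi Hv$, with $v\perp B$ and $\|v\|$ comparable to $\|B\|\,\|\Pi z\|$. Since $HB$ is exponentially small, $M\Pi z=v/\|B\|+o(\|\Pi z\|)$. Consequently

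$$\|z\|\le e^{o(N)}\big(\|Mz\|+|B\cdot z|\big). \tag{14}$$

At each of the five points $B'=B+jye_1$, Taylor expansion of $\Phi(g+r)$ gives

$$\|f(B')+Mr(B')\|\le Ae^{-\delta N}+e^{o(N)}\|r(B')\|\big(\|r(B')\|+y\Lambda\big)\le Ae^{-cN}.$$

Also $|B\cdot r(B')|\le|B'\cdot r(B')|+2y\|r(B')\|\le Ae^{-cN}$. The differences $D_yf$ and $D_yg$ are at most $e^{o(N)}(y\Lambda)^4\le Ae^{-cN}$. Applying (14) to $z=D_yr$, and then using (12), we find

$$|D_yg_1^U(B)|\le Ae^{-cN}\quad\text{with probability at least }1-e^{-cN}, \tag{15}$$

where $c$ does not depend on $y$.

With probability tending to one over $B_2,\dots,B_N$, the values of $B_1$ violating (15) have measure at most $e^{-cN/2}$. For these values we bound (11) by $\int_0^Ua|\psi|\,dt$. The mean of this integral is at most $Ae^{C\sqrt N}$: use $a(t)\le Cy^4t^3$ for $t\le\sqrt N$, and (6) with $N-1$ factors beyond. Hence $\int_{-1}^1|D_yg_1^U|\,dB_1\le Ae^{-cN/3}$ with probability tending to one. For small $\gamma<c/12$ this contradicts lemma 2. ∎

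## 4. Arbitrary tasks: small perturbations

We now allow any $\sigma$-ensemble. The task may have dominant connections or a near-lattice structure, so that (9) fails and the Hebb rule is a poor starting point.

**Theorem 3.** *For every $\kappa$ there are constants $c,C>0$ and a deterministic algorithm, running in time $N^C$, with the following property. Let $B$ be drawn from any $\sigma$-ensemble with $\sigma\ge N^{-\kappa}$. With probability $1-O(1/N)$ the algorithm, given only $h$, returns connections $J$ with $\varepsilon(J)\le e^{-cN}$.*

The proof occupies the rest of this section. We extract from $h$ a polytope that contains a multiple of $B$ and on which $F^{1/2}$ is convex up to an exponentially small term. We then minimize over this polytope. All constants depend only on $\kappa$.

### 4.1. Small moves

A *move* is a non-zero vector $d\in\{-1,0,1\}^N$. Its *order* is the size of its support, and moves are *disjoint* if their supports are. An input $s$ *fits* $d$ if it agrees with $d$ on the support. Put $w=N^{-\kappa-1}$ and $k=2\kappa+42$.

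**Lemma 3.** *There is $\beta>0$ such that, for each $y\in[N^{-\kappa-20},w]$, the following holds with probability at least $1-e^{-cN}$. With $m=\lceil\beta N\rceil$, there are $3m$ disjoint moves of order at most $k$, of which $2m$ have $d\cdot B\in[3y,4y]$ and $m$ have $d\cdot B\in[4.5y,5.5y]$.*

*Proof.* Divide the range of each $B_i$ into equal cells of length between $20y$ and $40y$. Condition on the cells containing the $B_i$, and let $\bar B$ be the vector of their centres.

Any set of at least $N/2$ coordinates has more than $k/y+1$ subsets of size $k/2$. Two of these have $\bar B$-sums within $y$ of each other. Their difference is a move of order at most $k$ with $|d\cdot\bar B|\le y$. Repeating this gives at least $N/(2k)$ disjoint such moves.

Their values $d\cdot B$ are conditionally independent. Each lies in either given window with probability at least $c$. Indeed, all but one of its noise terms sum to at most $y$ in modulus with probability at least $(20k)^{-k}$, and the last has density at least $1/(40y)$ on $[-10y,10y]$. Hoeffding's inequality finishes the proof. ∎

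Let $\ell=\lceil2\log_2N\rceil$, $a=9^{-\ell-2}w$ and $a_-=9^{-\ell}a$. We assume from now on that the conclusion of lemma 3 holds at all scales $9^{-j}w$ down to $a_-$.

Consider $m$ of the moves with $d\cdot B\in[3y,4y]$. All but a fraction $\nu=(1-2^{-k})^m$ of the inputs fit $d$ or $-d$ for one of them. Flipping the support of the first such move is an involution, and it sends $|B\cdot s|\le y$ into $5y\le|B\cdot s|\le9y$. Hence $\mu(9y)-\nu\ge2(\mu(y)-\nu)$. Iterating,

$$\mu(a_-)\le N^{-2}\mu(a)+\nu,\qquad\mu(81a)\le N^{-2}\mu(w)+\nu. \tag{16}$$

With $R=N^{2k+\kappa+1}$, we also assume that every move of order at most $2k$ has $|d\cdot B|\ge2/R$. A union bound shows that this fails with probability $O(1/N)$.

### 4.2. Finding the moves from the Hebb vector

As in [7], we first fit a bounded function of a linear form to $h$. With $\rho=a_-/N$ let

$$L(J)=\langle\log(2\cosh(J\cdot s/\rho))\rangle-h\cdot J/\rho=\big\langle\log\big(1+e^{-2T(s)J\cdot s/\rho}\big)\big\rangle .$$

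This function is convex, and $L(B)\le\mu(a_-)+e^{-2N}$. Minimize it over $[-1,1]^N$ to within $e^{-N}$ (appendix C). Call the result $J^\circ$ and put $\tau(s)=\tanh(J^\circ\cdot s/\rho)$. From $x/(1+x)\le\log(1+x)$ we get

$$\varepsilon(J^\circ)\le\langle|\tau-T|\rangle\le2L(J^\circ).$$

Compute a number $\eta$ between $2L(J^\circ)+e^{-N}$ and $2L(J^\circ)+2e^{-N}$. Then $\eta\le2\mu(a_-)+6e^{-N}$.

Let $b>0$ be a sufficiently small constant. If $\eta\le e^{-bN}$, we return $J^\circ$ and are done. Otherwise $\mu(a_-)\ge\eta/3\ge e^{-bN}/3\ge2\nu$, and (16) gives

$$\eta\le6N^{-2}\mu(a),\qquad\mu(81a)\le2N^{-2}\mu(w). \tag{17}$$

For a move $d$ define

$$I(d)=\big\langle T(s)\big(1[s\text{ fits }d]-1[s\text{ fits }-d]\big)\big\rangle .$$

Pairing $s$ with $s-2d$ shows that $I(d)\le0$ if $d\cdot B\le0$. Otherwise

$$I(d)=2\Pr_s[s\text{ fits }d,\ 0<B\cdot s<2d\cdot B]\le\mu(2d\cdot B). \tag{18}$$

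Replacing $T$ by $\tau$, we compute estimates $\tilde I(d)$ with $|\tilde I(d)-I(d)|\le\eta$ for all moves of order at most $3k$. Call $d$ *certified* if $\tilde I(d)>\eta$. A certified move has $d\cdot B>0$, and any move with $I(d)>2\eta$ is certified.

For $y\in\{a,w\}$ the layer $\Omega_y=\{s:0<B\cdot s<y\}$ has measure $\mu(y)/2\ge e^{-bN}/6$. Call a block of at most $3k$ coordinates *free* for $\Omega_y$ if each of its configurations has conditional probability at least $2^{-3k-1}$ in $\Omega_y$. By (18),

$$I(d)\ge2^{-3k-1}\mu(y)\quad\text{if $d$ is supported in a free block and }d\cdot B\ge y/2. \tag{19}$$

Put $m'=\lfloor m/(2k)\rfloor$. Among any $m'$ or more disjoint blocks, at least half are free. To see this, note that the uniform law on $\Omega_y$ has relative entropy at most $bN+2$ with respect to the uniform law on all inputs. Relative entropy with respect to a product law is superadditive over disjoint blocks. So half of the blocks have relative entropy at most $2(bN+2)/m'$, and for small $b$ Pinsker's inequality makes them free.

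The algorithm now runs through all pairs $d',d''$ of disjoint moves of order at most $k$, and all thresholds $\theta$ among the computed values of $\tilde I$. A move $d$ of order at most $k$ is *admissible* if it is disjoint from $d'$ and $d''$, if $\tilde I(d)\le\theta$, and if

$$d-d',\qquad d-d'',\qquad d'+d''-d$$

are all certified. For each choice we select greedily a maximal disjoint family of admissible moves. Among the choices that yield at least $m'$ members we retain one with least $\theta$, and call its family $\mathcal D$.

Such a choice exists. Take the moves of lemma 3 at scale $a$, and label the first $2m$ as $d_i',d_i''$ and the others as $d_i$, with $i$ taken modulo $m$. For each shift $j$, half of the blocks formed by the triples $(d_i',d_i'',d_{i+j})$ are free for $\Omega_a$. So some pair $d_i',d_i''$ forms a free block with at least $m/2$ of the $d_j$. For these $d_j$, the three combinations above have inner product at least $a/2$ with $B$. They are certified by (17) and (19). By (18), these $d_j$ are admissible for some $\theta\le\mu(81a)+\eta$. A move of order at most $k$ meets at most $k$ of them, so a maximal disjoint family has at least $m'$ members.

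Minimality of $\theta$ and (17) now give $I(d)\le14N^{-2}\mu(w)$ for all $d\in\mathcal D$. Some member of $\mathcal D$ has a support that is free for $\Omega_w$, and by (19) this member has $d\cdot B<w/2$.

Put $u=(d'+d'')\cdot B/2$ for the retained pair. Certification gives $u<d\cdot B<2u$ for all $d\in\mathcal D$. Therefore $1/R\le u\le w/2$, and

$$B^*=B/u\ \in\ K=\{J:\ \|J\|_\infty\le R,\ \ 1\le d\cdot J\le2\ \text{ for all }d\in\mathcal D\}. \tag{20}$$

The algorithm knows $K$, although it does not know $u$. Since $1/(2u)\ge\Lambda_0$, lemma 1 gives, outside an event of exponentially small probability,

$$\|h-g^{1/2}(B^*)\|\le e^{-N/3}. \tag{21}$$

### 4.3. Solution by convex minimization

The following lemma is proved in appendix B.

**Lemma 4.** *Let $\xi=(1,\xi_1,\dots,\xi_n)$ with independent uniform signs $\xi_j$, and let $z=(z_0,\dots,z_n)$ with $z_1,\dots,z_n\in[1,2]$. Put $G(z)=\frac2\pi\int_0^{1/2}\langle\xi\xi^{\mathsf T}\cos(tz\cdot\xi)\rangle\,dt$. For large $n$ and all $v$,*

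$$v\cdot G(z)v\ \ge\ 1[|z_0|\le n/20]\;n^{-2}e^{-2z_0^2/n}\operatorname{dist}(v,\mathbb Rz)^2-e^{-cn}\|v\|^2. \tag{22}$$

Call $d\in\mathcal D$ *active* if $s$ fits $d$ or $-d$. Let $\omega$ record the active moves $d_1,\dots,d_n$ and the part $s_\omega$ of $s$ outside their supports. Given $\omega$, we have $s=s_\omega+\sum_j\xi_jd_j$ with independent uniform signs. By Hoeffding's inequality, $n\ge2^{-k}m'\ge cN$ except on an exponentially small fraction of the inputs.

The linear map $z_\omega(J)=(s_\omega\cdot J,d_1\cdot J,\dots,d_n\cdot J)$ has norm at most $\sqrt N$, and

$$v\cdot H^{1/2}(J)v=\big\langle z_\omega(v)\cdot G(z_\omega(J))\,z_\omega(v)\big\rangle_\omega .$$

We use lemma 4 when $n\ge2^{-k}m'$, and $\|G\|\le N+1$ otherwise. It follows that all eigenvalues of $H^{1/2}$ on $K$ are at least $-e^{-c_1N}$, for a constant $c_1>0$. Thus

$$F^{1/2}(J)-h\cdot J+e^{-c_1N}\|J\|^2 \tag{23}$$

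is convex on $K$. The algorithm minimizes (23) over $K$ to within $e^{-N}$ and returns the result $J$.

It remains to bound $\varepsilon(J)$. Put $v=J-B^*$. Comparing the values of (23) at $J$ and $B^*$, and using (21), gives

$$\int_0^1(1-\lambda)\,v\cdot H^{1/2}(B^*+\lambda v)v\,d\lambda=F^{1/2}(J)-F^{1/2}(B^*)-g^{1/2}(B^*)\cdot v\le e^{-cN}.$$

The left-hand side is the average over $\omega$ of

$$\Gamma_\omega=\int_0^1(1-\lambda)\,(z'-z)\cdot G(z^\lambda)(z'-z)\,d\lambda,$$

where $z=z_\omega(B^*)$, $z'=z_\omega(J)$ and $z^\lambda=z+\lambda(z'-z)$. We always have $|\Gamma_\omega|\le\mathrm{poly}$, and $\Gamma_\omega\ge-e^{-cN}$ when $n\ge2^{-k}m'$. By Markov's inequality there is $c_2>0$ such that, outside an exponentially small fraction of the inputs, $n\ge2^{-k}m'$ and $\Gamma_\omega\le e^{-c_2N}$. Fix such an $\omega$, and a small constant $\gamma\le1/40$.

If $z_0$ and $z_0'$ both exceed $\gamma n$, or are both below $-\gamma n$, Hoeffding's inequality bounds the conditional probability of error by $2e^{-\gamma^2n/8}$.

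Otherwise $|z_0^\lambda|\le2\gamma n$ on a $\lambda$-interval of length at least $1/\mathrm{poly}$, since $|z_0-z_0'|\le2NR$. Moreover

$$\operatorname{dist}(z'-z,\mathbb Rz^\lambda)=\|z\wedge z'\|/\|z^\lambda\|,$$

where $\|z\wedge z'\|$ is the area of the parallelogram spanned by $z$ and $z'$. Then (22) gives

$$e^{-8\gamma^2N}\|z\wedge z'\|^2\le\mathrm{poly}\cdot\big(e^{-c_2N}+e^{-cN}\big),$$

with $c$ and $c_2$ independent of $\gamma$. For small $\gamma$ we conclude that $z'=\alpha z+O(e^{-c_3N})$ with a constant $c_3>0$. Here $\alpha\ge\frac13$, because $z_1,z_1'\in[1,2]$. An error therefore requires

$$|B\cdot s|\le|B^*\cdot s|\le C\sqrt N\,e^{-c_3N}.$$

By (5), with overwhelming probability only an exponentially small fraction of the inputs satisfy this. Adding the contributions gives $\varepsilon(J)\le e^{-cN}$. There are polynomially many moves, and every numerical step takes polynomial time by appendix C. This proves theorem 3. ∎

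## 5. Discussion

For random and randomly perturbed tasks, the fixed-point equation separates into a low-frequency part, which can be solved in polynomial time, and an exponentially small remainder. In the hypercube ensemble the size of the remainder is set by the mean value $2/\pi$ of $|\cos\theta|$. Appendix A locates a source of this remainder in resonances of height about $(2/e)^N$ at frequencies of about $(\pi/e)^N$.

The connections we obtain are not exact, since theorem 1 still allows roughly $(4/\pi)^N$ of the $2^N$ inputs to be misclassified. Theorem 2 concerns smooth formulae that succeed with overwhelming probability, and is not a lower bound for general algorithms. Theorem 3 reconstructs the perturbed task, so it does not replace worst-case results such as [7], and its constants are far from practical. We have not treated the biased inputs or the extensive training sets of [3].

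## Appendix A. Rare resonances

Here we prove lemma 2 by a change of measure and a truncated second moment, both standard devices.

Fix a smooth, even, non-zero function $W$, supported in $[-1,1]$, with $0\le W\le1$. Its transform $\tilde W(u)=\int W(x)\cos(ux)\,dx$ decays faster than any power, and is at least $c$ for $|u|\le1$. Let $\mathcal P$ be the set of primes $p$ with $1/y\le\pi p\le2/y$. The prime number theorem gives $|\mathcal P|\ge c/(Ny)$.

Integrating (11) against $2W(B_1)\sin(\pi pB_1)$ gives, for every $p\in\mathcal P$,

$$2\int_{-1}^1|D_yg_1^U|\,dB_1\ge|Y_p|-O(4^{-N}),\qquad Y_p=\int_{|u|\le y^{-1/2}}a(\pi p+u)\tilde W(u)\psi(\pi p+u)\,du. \tag{A1}$$

In this range $cy\le a(\pi p+u)\le Cy$.

For a small $\eta>0$ let $q(\theta)=|\cos\theta|\,1[|\cos\theta|\ge\eta]/q_0$, where $q_0$ makes the average of $q$ over a period equal to one. The phases $\pi pB_j$ are uniform modulo $\pi$. So $L_p=\prod_{j\ge2}q(\pi pB_j)$ is the density of a probability measure $Q_p$.

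We have $\int_0^{\pi/2}\cos\theta\log\cos\theta\,d\theta=\log(2/e)$, and $q_0\to2/\pi$ as $\eta\to0$. For $\eta$ small enough in terms of $\gamma$, the law of large numbers therefore gives

$$|\psi(\pi p)|\ge(2/e)^Ne^{-\gamma N},\qquad L_p\le(\pi/e)^Ne^{\gamma N} \tag{A2}$$

with $Q_p$-probability tending to one, uniformly in $p$.

Next we exclude cancellation in $Y_p$. Under $Q_p$ the ratio $\chi(u)=\psi(\pi p+u)/\psi(\pi p)$ is positive for $|u|\le\eta/2$, and at least $\frac12$ for $|u|\le\eta/(2N)$. The range $|u|\le\eta/2$ thus contributes at least $cy/N$ to $Y_p/\psi(\pi p)$.

For the remaining $u$, split $[-1,1]$ into intervals of length $1/p$. This shows that the $Q_p$-mean of $|\chi(u)|$ equals

$$\Big[\frac12\int_{-1}^1m(ux)\,dx+O(|u|/p)\Big]^{N-1},\qquad m(v)=\frac1{\pi q_0}\int_0^\pi|\cos(\theta+v)|\,1[|\cos\theta|\ge\eta]\,d\theta .$$

The function $m$ is continuous and $\pi$-periodic. It satisfies $m\le1$, with equality only on $\pi\mathbb Z$, because $\{|\cos\theta|\ge\eta\}$ uniquely maximizes the integral of $|\cos\theta|$ among sets of its measure. The bracket is therefore at most $1-c$, uniformly for $\eta/2\le|u|\le y^{-1/2}$. This range contributes at most $Cye^{-cN}$ in mean modulus to $Y_p/\psi(\pi p)$.

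Let $E_p$ be the event that (A2) holds and $|Y_p|\ge cy|\psi(\pi p)|/N$. We have shown that $Q_p(E_p)\to1$ uniformly. Hence

$$Z=|\mathcal P|^{-1}\sum_{p\in\mathcal P}L_p1_{E_p}$$

satisfies $\mathbb EZ\to1$.

For distinct $p,p'\in\mathcal P$, write $B_j=(n+v)/(pp')$ modulo 1, with $n$ uniform modulo $pp'$ and $v$ uniform on $[0,1)$. Given $v$, the Chinese remainder theorem makes $pB_j$ and $p'B_j$ independent modulo 1, each uniform on a grid of spacing $O(y)$. Since $q$ has bounded variation,

$$\mathbb EL_pL_{p'}\le(1+Cy)^{2N}\to1 .$$

By (A2), the diagonal terms contribute at most $(\pi/e)^Ne^{\gamma N}/|\mathcal P|\to0$ to $\mathbb EZ^2$. Thus $\operatorname{Prob}[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$.

When $Z>0$, some $E_p$ occurs, and then $|Y_p|\ge cAe^{-3\gamma N}/N$. With (A1) this proves lemma 2. ∎

## Appendix B. Convexity of the truncated problem

Here we prove lemma 4 by Cramér's method of exponential tilting [15]. We have

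$$G(z)=\frac1{\pi\mathrm i}\int_{-\mathrm i/2}^{\mathrm i/2}\langle\xi\xi^{\mathsf T}e^{\zeta z\cdot\xi}\rangle\,d\zeta .$$

Each entry of the integrand is $e^{\zeta z_0}\prod_{j\ge1}\cosh(\zeta z_j)$, with at most two factors replaced by hyperbolic sines. For $\zeta=\lambda\pm\mathrm i/2$ and $|\lambda|\le\frac1{10}$,

$$|\cosh\zeta z_j|^2\le\cosh^2\tfrac15-\sin^2\tfrac12<0.82 .$$

We may therefore shift the contour to $\operatorname{Re}\zeta=\lambda$, with error $O(e^{-cn})$, whenever $|\lambda|\le\frac1{10}$ and $\lambda z_0\le0$.

If $|z_0|>n/20$, take $\lambda=-\operatorname{sgn}(z_0)/80$. The entries on the new contour are at most $e^{\lambda z_0+2\lambda^2n}\le e^{-n/3200}$, and (22) follows.

If $|z_0|\le n/20$, choose $\lambda$ such that $z_0+\sum_jz_j\tanh(\lambda z_j)=0$. Here and below sums run over $j\ge1$. Then $\lambda z_0\le0$ and $|\lambda|\le2|z_0|/n$, so that

$$Z=\langle e^{\lambda z\cdot\xi}\rangle\ge e^{-2z_0^2/n}.$$

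Under the weight $e^{\lambda z\cdot\xi}/Z$ the $\xi_j$ are independent, with variances $b_j=\operatorname{sech}^2(\lambda z_j)\in[0.9,1]$. The variable $z\cdot\xi$ has mean zero and variance $V=\sum_jb_jz_j^2$, of order $n$. Its characteristic function is

$$\chi(t)=e^{\mathrm itz_0}\prod_j\frac{\cosh(\zeta z_j)}{\cosh(\lambda z_j)},\qquad\zeta=\lambda+\mathrm it .$$

It obeys $|\chi(t)|\le e^{-cnt^2}$ for $|t|\le\frac12$, and $\chi(t)=e^{-Vt^2/2}(1+o(1))$ for $|t|\le n^{-2/5}$.

The vector $Gz=\frac2\pi\langle\xi\sin(z\cdot\xi/2)\rangle$ is $O(e^{-cn})$. We may thus subtract a multiple of $z$ from $v$ so as to make $\sum_jb_jz_jv_j=0$. This changes $v\cdot Gv$ by $O(e^{-cn}\|v\|^2)$, increases $\|v\|$ by a factor at most $Cn$, and preserves $\operatorname{dist}(v,\mathbb Rz)$.

On the shifted contour,

$$\langle(v\cdot\xi)^2e^{\zeta z\cdot\xi}\rangle=Z\chi(t)\,Q(t),\qquad Q(t)=\Big(v_0+\sum_jv_j\tanh\zeta z_j\Big)^2+\sum_jv_j^2\operatorname{sech}^2\zeta z_j .$$

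By the choice of $v$, the expression in parentheses has no linear term in $t$. It differs from its value at $t=0$ by $O\big(t^2\sqrt{nQ(0)}\big)$. Hence $Q(t)=Q(0)(1+o(1))$ for $|t|\le n^{-2/5}$, and $|Q(t)|\le CnQ(0)$ for $|t|\le\frac12$. Integrating over $t$,

$$v\cdot Gv=(1+o(1))\,Z\sqrt{\frac2{\pi V}}\;Q(0)+O(e^{-cn}\|v\|^2).$$

Finally $Q(0)\ge c\|v\|^2/n\ge c\operatorname{dist}(v,\mathbb Rz)^2/n$, which gives (22). ∎

## Appendix C. Evaluation of the averages

Apart from explicit terms, each of $F^\Lambda$, $g^\Lambda$, $L$, $\nabla L$ and $\tilde I$ is a combination of averages $\langle f(J\cdot s)\rangle$ with a bounded number of inputs held fixed. In our algorithms $J\cdot s$ ranges over an interval of polynomial length. The function $f$ is analytic and polynomially bounded within an inverse polynomial distance of that interval.

Chebyshev interpolation [16] therefore approximates $f$ to within $2^{-M}$ by a computable polynomial whose degree is polynomial in $N$ and $M$. The average of this polynomial follows from the moments of $J\cdot s$. These are read off from the Taylor series of $\prod_j\cosh(tJ_j)$ over the unfixed inputs. So $M$ digits cost time polynomial in $N$ and $M$.

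Both minimizations in section 4 concern convex functions with polynomially bounded gradients, whose values and gradients are available to this accuracy. Their domains are explicit polytopes of polynomial diameter, each containing a known ball of constant radius. For $K$ the centre of such a ball is $\frac32\sum_{d\in\mathcal D}d/\|d\|^2$. Under these conditions the ellipsoid method [17] finds, in polynomial time, a feasible point whose value is within $e^{-N}$ of the minimum.

## References

[1] Rosenblatt F 1962 *Principles of Neurodynamics* (New York: Spartan)

[2] Minsky M L and Papert S A 1969 *Perceptrons* (Cambridge, MA: MIT Press)

[3] Wiegerinck W A J J and Coolen A C C 1993 *J. Phys. A: Math. Gen.* **26** 2535

[4] Chow C K 1961 *Proc. 2nd Symp. on Switching Circuit Theory and Logical Design* p 34

[5] Matulef K, O'Donnell R, Rubinfeld R and Servedio R A 2010 *SIAM J. Comput.* **39** 2004

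[6] O'Donnell R and Servedio R A 2011 *SIAM J. Comput.* **40** 165

[7] De A, Diakonikolas I, Feldman V and Servedio R A 2014 *J. ACM* **61** 11 (arXiv:1206.0985)

[8] Chandrasekaran G, Klivans A R, Stavropoulos K and Vasilyan A 2025 *Preprint* arXiv:2511.07244

[9] Diakonikolas I, Iakovidis G and Ma M 2026 *Preprint* arXiv:2612.31815

[10] Klartag B and Sodin S 2011 Variations on the Berry–Esseen theorem *Teor. Veroyatn. Primen.* **56** no 3

[11] Bobkov S G 2020 Edgeworth corrections in randomized central limit theorems *Geometric Aspects of Functional Analysis* (Cham: Springer)

[12] Borgs C, Chayes J and Pittel B 2001 *Random Struct. Algorithms* **19** 247

[13] Spielman D A and Teng S-H 2004 *J. ACM* **51** 385

[14] Lindner I and Owen G 2007 *Math. Soc. Sci.* **53** 232

[15] Feller W 1966 *An Introduction to Probability Theory and its Applications II* (New York: Wiley)

[16] Trefethen L N 2013 *Approximation Theory and Approximation Practice* (Philadelphia: SIAM) ch 8

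[17] Nemirovsky A S and Yudin D B 1983 *Problem Complexity and Method Efficiency in Optimization* (New York: Wiley); Grötschel M, Lovász L and Schrijver A 1988 *Geometric Algorithms and Combinatorial Optimization* (Berlin: Springer)
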